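# Dimension-Free Disjunctive Semidefinite Relaxations for Variants of the Trust-Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly, Ouyang and Yang convexified two variants of the trust-region subproblem by cutting the feasible region into two pieces. We study this method for an arbitrary quadratic program in $n$ variables with $m$ quadratic constraints, one of which is a ball. The number of pieces turns out to be governed by $m$ and not by $n$.

We first prove an exact theorem of the alternative for any number of quadratic forms. We then allow an additive error $\epsilon$ in the normalized objective and constraints. For each objective, $O_m(\epsilon^{-m/2})$ polyhedral pieces suffice, each with its standard semidefinite relaxation. For $m\ge3$, some instances need $\epsilon^{-(m-1)/2+o(1)}$ pieces. A branching algorithm reaches accuracy $\epsilon$ at depth $O_m(\log(2/\epsilon))$. Finally, for fixed $m$ and $\epsilon$, one semidefinite program with $O(n^2)$ blocks of order $n+1$ approximates the lifted convex hull and serves all objectives at once.

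**Keywords:** Convex hull, Disjunctive programming, Semidefinite programming, Spatial branching, Trust-region subproblem

## 1 Introduction

Minimizing a quadratic function over a ball is known as the trust-region subproblem (TRS). Although the problem is nonconvex, its basic semidefinite programming (SDP) relaxation is exact. Exact SDP descriptions remain available after adding linear constraints that do not cross inside the ball [12, 23]. Further quadratic constraints are much harder to handle. Strengthened relaxations continue to be developed for a second-order cone constraint [14] and for a second ellipsoid [11]. The latter case is the two-trust-region subproblem (TTRS).

Kelly, Ouyang and Yang [17] obtained exact reformulations for two balls, and for a ball with a special cone constraint. They cut the region with one hyperplane, convexify each piece, and take the convex hull of the two results. Burer [10] later gave formulations without the disjunction. We ask how many pieces the method needs for the general problem

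$$
v^*=\min\ g_0(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m, \tag{1}
$$

where $x\in\mathbb R^n$, $g_1(x)=\|x\|^2-1$, and the other $g_i$ are arbitrary quadratic functions.

A grid gives a bound exponential in $n$. Classical refinements are exponential in the number of negative eigenvalues [24], which can equal $n$ already for the TTRS. Yet Anstreicher [5] found branching along eigenvectors to be effective for the TTRS in practice. For fixed $m$, methods of real algebraic geometry solve (1) in time polynomial in $n$ and $\log(1/\epsilon)$ [7, 8, 15]. The exponent of $n$ in these methods grows with $m$, and they do not produce convex relaxations. To our knowledge, no bound on the number of pieces independent of $n$ has been published, even for the TTRS.

Our results are as follows. The data are scaled to norm at most one. Accuracy $\epsilon$ means an additive error $\epsilon$ in both the objective and the constraints.

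- **An exact disjunction.** For every $t<v^*$, the space is covered by an $m$-parameter family of affine subspaces of codimension at most $m$. On each of them the SDP bound exceeds $t$ (Theorem 2 and Corollary 3).
- **The number of pieces.** For each objective, $(18m^{5/4}/\sqrt\epsilon)^m$ polyhedra give accuracy $\epsilon$ (Theorem 4). For $m\ge3$, the exponent $m/2$ of $1/\epsilon$ cannot be lowered below $(m-1)/2$ (Theorem 5).
- **One relaxation for all objectives.** For fixed $m$ and $\epsilon$, a family of $O(n^2)$ partitions, each with a bounded number of cells, approximates the lifted convex hull. The partitions do not depend on the data (Theorem 7). Here the hidden constant is exponential in $(2m/\epsilon)^{O(m)}$.
- **An algorithm.** Branching on suitable linear functions gives accuracy $\epsilon$ with $(2m/\epsilon)^{\mathrm{poly}(m)}$ eigenvalue decompositions and convex subproblems, whatever the dimension (Theorem 9).

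Several ideas come from earlier work. Agrachev [1] and Agrachev and Lerario [2] describe the topology of a quadratic system through the eigenspaces of linear combinations of its forms. Theorem 2 is in that spirit, although its proof needs only Brouwer's theorem. Bounding the index of a Lagrangian by second-order conditions, as in Lemma 6, goes back at least to Yuan [25]. We also use Dudley's discretization device [13], the sketch of Alon, Matias and Szegedy [4], and potential reduction as introduced by Karmarkar [16]. Disjunctive convex hulls are due to Balas [6]; see [21] for their use with eigenvector disjunctions in quadratic programming.

Section 2 defines the relaxations. Section 3 contains the covering theorems and the lower bound. Section 4 presents the algorithm, and Section 5 lists what remains open.

**Notation.** For symmetric matrices, $A\bullet B=\operatorname{tr}(AB)$, $\|A\|$ is the spectral norm, and $\operatorname{ind}A$ is the number of negative eigenvalues. The positive and negative spectral parts of $A$ are $A^+,A^-\succeq0$, so $A=A^+-A^-$. For $M\succeq0$, we write $\|x\|_M^2=x^TMx$.

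We put $d=m+1$ and index $\mathbb R^d$ by $0,\dots,m$. Its unit vectors are $e_i$, its all-ones vector is $\mathbf 1$, and its standard simplex is $\Delta$. A subscript $\lambda\in\mathbb R^d$ on a family of functions or matrices denotes a linear combination, as in $A_\lambda=\sum_i\lambda_iA_i$.

## 2 The lifted convex hull and its relaxations

Write $z=(1;x)$ and $g_i(x)=z^TQ_iz$ with $Q_i$ symmetric. Let $A_i$ be the lower right $n\times n$ block of $Q_i$, which we call the quadratic part of $g_i$. The following normalization is in force throughout.

**Assumption 1.** $g_1(x)=\|x\|^2-1$, $\|Q_i\|\le1$ for $i=0,\dots,m$, and $0<\epsilon\le1$.

Let $\mathcal F$ be the feasible region of (1), and put

$$
\mathcal F_\epsilon=\{x\mid g_i(x)\le\epsilon,\ i=1,\dots,m\},\qquad v_\epsilon=\min_{x\in\mathcal F_\epsilon}g_0(x).
$$

A minimum over the empty set is $+\infty$. Our guarantees are stated in terms of $v_\epsilon$.

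For convex constraints with a Slater point, they translate into guarantees for $v^*$. Suppose that $g_i(\hat x)\le-\sigma<0$ for all $i\ge1$. Moving a point of $\mathcal F_\epsilon$ toward $\hat x$ by the fraction $\epsilon/(\epsilon+\sigma)$ makes it feasible. Hence $v^*\le v_\epsilon+9\epsilon/\sigma$.

The lifted convex hull is $\mathcal C(\mathcal F)=\operatorname{conv}\{zz^T\mid x\in\mathcal F\}$. Consider a polyhedron $P=\{x\mid a_j^Tz\ge0\text{ for all }j\}$, whose description includes the inequality $1\ge0$. The standard relaxation of $\mathcal C(\mathcal F\cap P)$ is

$$
\mathcal R(P)=\left\{Z=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0\ \middle|\ Q_i\bullet Z\le0\ \ (i\ge1),\quad a_j^TZa_k\ge0\ \ (\text{all }j,k)\right\}.
$$

Put $v(P)=\min\{Q_0\bullet Z\mid Z\in\mathcal R(P)\}$. Every $Z\in\mathcal R(P)$ has $1\le\operatorname{tr}Z\le2$, so $|Q_0\bullet Z|\le2$.

For a finite family $\mathcal P$ of polyhedra covering $\mathcal F$, define

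$$
\mathcal D(\mathcal P)=\operatorname{conv}\bigcup_{P\in\mathcal P}\mathcal R(P)\ \supseteq\ \mathcal C(\mathcal F),\qquad v(\mathcal P)=\min_{P\in\mathcal P}v(P)\le v^*.
$$

As in [17], $\mathcal D(\mathcal P)$ has an SDP representation with one block of order $n+1$ per piece. It consists of the sums $\sum_PZ_P$ with upper left entry one, where each $Z_P$ satisfies the homogeneous constraints of $\mathcal R(P)$.

Given a level $t$, put $q_0=g_0-t$ and $q_i=g_i$ for $i\ge1$. Let $\tilde Q_i$ be the matrix of $q_i$.

To prove $v(\mathcal P)\ge v_\epsilon-\epsilon$, it suffices to show $v(P)>t$ for every piece, with $t=\min\{v_\epsilon-\epsilon,2\}$. We may assume $t\in[-2,2]$, since otherwise there is nothing to prove. At this level,

$$
\max_{0\le i\le m}q_i(x)\ge\epsilon\quad\text{for all }x\in\mathbb R^n. \tag{2}
$$

Let $\mathcal K(P)$ be the convex cone generated by the globally nonnegative quadratic functions and by the products of two affine functions that are nonnegative on $P$. This cone grows when $P$ shrinks.

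**Lemma 1.** *Let $P$ be a nonempty polyhedron.*

*(a) Let $c$ be a convex quadratic function with quadratic part $M$, and suppose $c\ge0$ on $P$. Then $c$ has a minimizer $\bar x$ on $P$, and both $c-\|x-\bar x\|_M^2$ and $c$ belong to $\mathcal K(P)$.*

*(b) If $q_\lambda-\gamma\in\mathcal K(P)$ for some $\lambda\ge0$ and $\gamma>0$, then $v(P)>t$.*

*Proof.* (a) A minimizer exists by the Frank–Wolfe theorem. The difference $c-\|x-\bar x\|_M^2$ is the affine function $c(\bar x)+\nabla c(\bar x)^T(x-\bar x)$, which is nonnegative on $P$.

(b) By Farkas' lemma, the linearization of every member of $\mathcal K(P)$ is nonnegative on $\mathcal R(P)$. Hence $\tilde Q_\lambda\bullet Z\ge\gamma$ on $\mathcal R(P)$. This is incompatible with $Q_0\bullet Z\le t$. ∎

## 3 Semidefinite reformulations

We first cover the space by infinitely many affine subspaces with no loss of accuracy. We then thicken finitely many of them.

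### 3.1 An exact cover by subspaces

If two quadratic forms are never simultaneously negative, then some convex combination of them is positive semidefinite [25]. This fails for three forms. It is restored for any number of forms if each combination is only required to be nonnegative on its own subspace.

**Theorem 2.** *For symmetric $N\times N$ matrices $G_0,\dots,G_m$, the following are equivalent.*

*(a) No $z$ satisfies $z^TG_iz<0$ for all $i$.*

*(b) The subspaces $\ker G_\lambda^-$, with $\lambda\in\Delta$ and $\operatorname{ind}G_\lambda\le m$, cover $\mathbb R^N$.*

*Proof.* If $G_\lambda^-z=0$, then $z^TG_\lambda z\ge0$. Thus (b) implies (a).

Assume (a). We first show that every $z$ lies in $\ker G_\lambda^-$ for some $\lambda\in\Delta$. Otherwise $w(\lambda)=G_\lambda^-z$ is a continuous, nowhere zero function on $\Delta$. Put $\phi_i(\lambda)=w(\lambda)^TG_iw(\lambda)$. Since $w(\lambda)$ lies in the negative eigenspace of $G_\lambda$,

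$$
\lambda^T\phi(\lambda)<0\quad\text{for all }\lambda\in\Delta.
$$

By Brouwer's theorem, some $\lambda$ equals the Euclidean projection of $\lambda+\phi(\lambda)$ onto $\Delta$. This means that $(\mu-\lambda)^T\phi(\lambda)\le0$ for all $\mu\in\Delta$. Hence $\phi_i(\lambda)\le\lambda^T\phi(\lambda)<0$ for every $i$, contrary to (a).

It remains to bound the index. The set

$$
\{(\lambda,z)\in\Delta\times\mathbb R^N\mid \operatorname{ind}G_\lambda\ge m+1,\ G_\lambda^-z=0\}
$$

is semialgebraic, of dimension at most $m+(N-m-1)=N-1$. Its projection to $\mathbb R^N$ therefore has empty interior, so the union in (b) is dense. That union is also closed, because $\Delta$ is compact and the conditions $\operatorname{ind}G_\lambda\le m$ and $G_\lambda^-z=0$ are closed. ∎

To apply the theorem to (1), put

$$
\delta=\epsilon/3,\qquad G_i=\tilde Q_i-\delta I. \tag{3}
$$

Condition (2) implies (a) for these matrices. Indeed, suppose that $z=(z_0;x)$ makes all the forms negative. The inequality for $i=1$ gives $(1-\delta)\|x\|^2<(1+\delta)z_0^2$. We may therefore scale to $z_0=1$, and then $\|z\|^2<3$. It follows that $q_i(x)<3\delta=\epsilon$ for all $i$, contradicting (2).

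**Corollary 3.** *For every $t<v^*$, there is a cover of $\mathbb R^n$ by affine subspaces $L_\lambda$ of codimension at most $m$, indexed by a subset of $\Delta$, such that $v(L_\lambda)>t$ for each of them.*

*Proof.* By compactness, (2) holds for sufficiently small $\epsilon$. Take the nonempty sets $L_\lambda=\{x\mid G_\lambda^-z=0\}$ supplied by Theorem 2. Every $Z\in\mathcal R(L_\lambda)$ satisfies $G_\lambda^-\bullet Z=0$. Therefore $\tilde Q_\lambda\bullet Z\ge\delta$, which forces $Q_0\bullet Z>t$. ∎

### 3.2 Finite covers

**Theorem 4.** *Under Assumption 1, the unit ball has a cover $\mathcal P$, depending on the objective, such that*

$$
|\mathcal P|\le\left(\frac{18\,m^{5/4}}{\sqrt\epsilon}\right)^m\qquad\text{and}\qquad v_\epsilon-\epsilon\le v(\mathcal P)\le v^*.
$$

*Each member of $\mathcal P$ is an intersection of at most $m$ slabs.*

*Proof.* Take $t\in[-2,2]$ as in Section 2, so that (2) holds, and use the matrices (3). They satisfy $\|G_i\|\le4$.

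Let $\Delta'=\{\lambda\in\Delta\mid\operatorname{ind}G_\lambda\le m\}$. For $\lambda\in\Delta'$, let $\Pi(\lambda)$ be the orthogonal projector onto the negative eigenspace of $G_\lambda$. Let $p(\lambda)$ be the projection of the vector $(-G_i\bullet\Pi(\lambda))_i$ onto $\mathbf 1^\perp$. Then

$$
\|p(\lambda)\|\le\alpha^2,\qquad\text{where }\alpha^2=4m\sqrt{m+1}.
$$

For $\lambda,\mu\in\Delta'$, we have

$$
\begin{aligned}
(\lambda-\mu)^T(p(\lambda)-p(\mu))
&=(G_\lambda-G_\mu)\bullet(\Pi(\mu)-\Pi(\lambda))\\
&=G_\lambda^+\bullet\Pi(\mu)+G_\lambda^-\bullet(I-\Pi(\mu))+G_\mu^+\bullet\Pi(\lambda)+G_\mu^-\bullet(I-\Pi(\lambda)).
\end{aligned}
$$

All four terms are nonnegative. Put $w(\lambda)=\alpha\lambda+p(\lambda)/\alpha$. The inequality $4a^Tb\le\|a+b\|^2$ gives

$$
G_\mu^-\bullet(I-\Pi(\lambda))\le\tfrac14\|w(\lambda)-w(\mu)\|^2. \tag{4}
$$

The points $w(\lambda)$ lie in an $m$-dimensional ball of radius $2\alpha$. Let $\tau=\sqrt{\delta/m}$, and choose a maximal set $\mathcal N\subseteq\Delta'$ whose images under $w$ are at mutual distance at least $\tau$. Comparing volumes gives

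$$
|\mathcal N|\le(1+4\alpha/\tau)^m\le(18m^{5/4}/\sqrt\epsilon)^m.
$$

For $\mu\in\mathcal N$, write $G_\mu^-=\sum_ju_ju_j^T$ with at most $m$ terms, and set

$$
P_\mu=\{x\mid |u_j^Tz|\le\tau/\sqrt2\ \text{ for all }j\}.
$$

These polyhedra cover the unit ball. If $\|x\|\le1$, Theorem 2 gives $\lambda\in\Delta'$ with $\Pi(\lambda)z=0$. Hence $zz^T\preceq2(I-\Pi(\lambda))$. Choose $\mu\in\mathcal N$ with $\|w(\lambda)-w(\mu)\|\le\tau$. By (4), $z^TG_\mu^-z\le\tau^2/2$, so $x\in P_\mu$.

Finally, let $Z\in\mathcal R(P_\mu)$. The product of the two inequalities of a slab gives $u_j^TZu_j\le\tau^2/2$. Therefore

$$
\tilde Q_\mu\bullet Z\ge\delta\operatorname{tr}Z-G_\mu^-\bullet Z\ge\delta-m\tau^2/2>0,
$$

and so $Q_0\bullet Z>t$. ∎

For the TTRS, Theorem 4 gives $O(1/\epsilon)$ pieces with at most four facets each, in every dimension.

### 3.3 A lower bound

The next result allows pieces with any number of facets, and requires them to cover only the feasible region.

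**Theorem 5.** *For each $m\ge3$, there is an instance satisfying Assumption 1, with nonconvex constraints and $n=O(m^2)$, that has the following property. For $\epsilon\le1/2$, every finite polyhedral cover $\mathcal P$ of $\mathcal F$ with $v(\mathcal P)\ge v_\epsilon-\epsilon$ satisfies*

$$
|\mathcal P|\ge\frac{c\,\epsilon^{-(m-1)/2}}{\log^{C}(1/\epsilon)},
$$

*where $c,C>0$ depend only on $m$.*

*Proof.* Below, $C$ denotes constants that depend only on $m$. Put $r=m-1\ge2$. The variables are $u,y\in\mathbb R^r$ and the entries above the diagonal of a skew-symmetric $r\times r$ matrix $S$. Put $h=y-Su$. The constraints are the unit ball and $h\le0$, and the objective is

$$
f=u^Ty-2\sum_jh_j=\sum_j(u_j-2)h_j.
$$

Multiply $f$ and $h$ by positive constants to meet Assumption 1. The second expression for $f$ shows that $v_\epsilon\ge-C\epsilon$.

Let $\Omega$ be a small cube around the origin in $(u,S)$-space. Identify its elements with the points $(u,S,Su)$, and choose $\Omega$ so that these have squared norm at most $1/2$. They are feasible and satisfy $h=0$ and $f=0$. Fix $P\in\mathcal P$ containing such a point, and let $U$ be the part of $\Omega$ that $P$ covers. It suffices to prove

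$$
\operatorname{vol}U\le C\epsilon^{r/2}\log^C(1/\epsilon). \tag{5}
$$

*A certificate.* The ball constraint makes the dual of the SDP defining $v(P)$ strictly feasible, so there is no duality gap. Hence there are $\lambda\in\mathbb R^r_+$ and $\nu\ge0$ with

$$
f+\lambda^Th+\nu g_1+C\epsilon=s+\sum_{l=1}^Ra_lb_l. \tag{6}
$$

Here $s$ is a nonnegative quadratic function, and $a_l,b_l$ are affine and nonnegative on $P$. By Carathéodory's theorem, we may assume $R\le\binom{n+2}{2}$. Evaluating (6) on $U$ shows that $\nu\le C\epsilon$, and that the right side is at most $C\epsilon$ on $U$.

Put $\kappa_j=2-\lambda_j$ and $\xi=u-\kappa$. Then

$$
f+\lambda^Th=\xi^T(y-S\kappa).
$$

For a quadratic function $z^TQz$, call $z^TQz'$ its polar form. On $\Omega$ we have $y-S\kappa=S\xi$. Thus the polar form of $f+\lambda^Th$ at two points of $\Omega$ is $\frac12\xi^T(S'-S)\xi'$.

*Splitting $U$ into classes.* Ignore any $a_l$ that vanishes identically on $\Omega$, since it contributes nothing to the polar form. The other $a_l$ are nonzero polynomials of degree at most two in $(u,S)$.

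The Remez inequality [9] says that such a polynomial has modulus at most $\theta\max_\Omega|a_l|$ only on a set of volume at most $C\sqrt\theta$. Remove these sets from $U$, with $\theta=\epsilon^r$. Remove also the points with $\|\xi\|\le\sqrt\epsilon$. The volume removed is at most $C\epsilon^{r/2}$.

Split the remainder into $O(\log^{R+1}(1/\epsilon))$ semialgebraic classes, on each of which $\|\xi\|$ and every $a_l$ vary by a factor of at most two. For points $p,p'$ in one class,

$$
0\le a_l(p)b_l(p')\le2a_l(p')b_l(p').
$$

The polar form of $s$ at $p,p'$ has modulus at most $C\epsilon$ by the Cauchy–Schwarz inequality. Taking polar forms in (6) therefore gives

$$
|\xi^T(S'-S)\xi'|\le C\epsilon \tag{7}
$$

for any two points of the class.

*The volume of a class.* Let $\Xi$ be the set of values of $\xi$ in the class. We may assume that $\operatorname{vol}\Xi>0$. For some $\sigma\ge\sqrt\epsilon$, we have $\sigma\le\|\xi\|\le2\sigma$ on $\Xi$.

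Fix $\xi'\in\Xi$. Let $K$ be the closed symmetric convex hull of the projection of $\Xi$ onto $\xi'^\perp$, and let $K^\circ$ be its polar in that subspace. Then $\operatorname{vol}\Xi\le4\sigma\operatorname{vol}K$.

If $S'$ and $S''$ both lie in the fiber of the class over $\xi'$, then (7) gives $(S'-S'')\xi'\in C\epsilon K^\circ$. Up to an isometry, $S\mapsto S\xi'/\|\xi'\|$ is an orthogonal projection onto $\xi'^\perp$. As $\Omega$ is bounded, the fiber has volume at most $C(\epsilon/\sigma)^{r-1}\operatorname{vol}K^\circ$.

The Blaschke–Santaló inequality [22] gives $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le C$. So each fiber has volume at most $C\sigma(\epsilon/\sigma)^{r-1}/\operatorname{vol}\Xi$. Integrating over $\Xi$, the class has volume at most

$$
C\sigma^{2-r}\epsilon^{r-1}\le C\epsilon^{r/2}.
$$

Summing over the classes proves (5). ∎

### 3.4 One relaxation for all objectives

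The cover in Theorem 4 changes with the objective. To remove this dependence, we show that only multipliers of small index need to be checked.

Put $\beta=\epsilon/40$ and $\bar q_i=q_i-\epsilon/2$. Consider the points of $\Delta$ whose coordinates are multiples of $1/\lceil d/\beta\rceil$. Every point of $\Delta$ is within $\ell_1$-distance $\beta$ of this grid. Let $\mathcal L$ consist of

- the vectors $e_1$ and $e_1+e_i$ for $i\ne1$;
- the vectors $\lambda=\mu+2\beta e_1$, with $\mu$ in the grid, for which $\operatorname{ind}A_\lambda\le2m+1$.

Since $A_1=I$, every $\lambda\in\mathcal L$ has $\operatorname{ind}A_\lambda\le2m+1$. The set $\mathcal L$ does not depend on $t$, and $|\mathcal L|\le(42d/\epsilon)^m$.

**Lemma 6.** *Let $t\in[-2,2]$, and suppose that $\bar q_\lambda(\bar x)\le0$ for all $\lambda\in\mathcal L$. Then some $x$ satisfies $\max_iq_i(x)<\epsilon$. Such a point is found from $\bar x$ in $\mathrm{poly}(m/\epsilon)$ descent steps, each using at most one eigenvalue decomposition.*

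*Proof.* Taking $\lambda=e_1$ gives $\|\bar x\|^2\le3/2$. Hence $|q_i(\bar x)|\le9/2$ and $|\bar q_i(\bar x)|\le5$.

Let $T$ be the orthogonal complement of the $d$ gradients $\nabla q_i(\bar x)$. For $\xi\in T$, we have $q_i(\bar x+\xi)=q_i(\bar x)+\xi^TA_i\xi$. With $\eta=\beta/\log d$, define on $T$

$$
\phi(\xi)=\eta\log\sum_i\exp\bigl(q_i(\bar x+\xi)/\eta\bigr).
$$

Then $\phi\ge-1$ and $\phi(0)\le5$. Moreover, $\phi(\xi)\le5$ implies $\|\xi\|\le4$. On $\|\xi\|\le5$, the second and third derivatives of $\phi$ have norm at most some $L=O(\eta^{-2})$, and we take $L\ge1$.

Start at $\xi=0$. Suppose that $\|\nabla\phi\|>\beta$, or that $\nabla^2\phi$ has an eigenvalue below $-\beta$. Take a step of length $\beta/L$ along the negative gradient, or along a suitably signed eigenvector, respectively. By Taylor's theorem, $\phi$ decreases by at least $\beta^3/(3L^2)$. After the stated number of steps, we reach a point with

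$$
\|\xi\|\le4,\qquad\|\nabla\phi(\xi)\|\le\beta,\qquad\nabla^2\phi(\xi)\succeq-\beta I.
$$

Let $\lambda\in\Delta$ be proportional to the exponentials at this point. The Hessian of $\phi$ is the restriction of $2A_\lambda$ to $T$, plus a matrix of rank at most $m$. Thus $\operatorname{ind}(A_\lambda+\beta I)\le d+m=2m+1$.

Let $\mu$ be a grid point within distance $\beta$ of $\lambda$. Then $A_\mu+2\beta I\succeq A_\lambda+\beta I$, so $\mu+2\beta e_1\in\mathcal L$. This vector is within $\ell_1$-distance $3\beta$ of $\lambda$, and hence $\bar q_\lambda(\bar x)\le15\beta$. Also $\xi^TA_\lambda\xi=\frac12\xi^T\nabla\phi(\xi)\le2\beta$. Consequently,

$$
\max_iq_i(\bar x+\xi)\le\phi(\xi)\le q_\lambda(\bar x+\xi)+\eta\log d\le\epsilon/2+18\beta<\epsilon.\qquad∎
$$

We now define the partitions. Put

$$
\omega=(2m+1)(42d/\epsilon)^m,\qquad k=\lceil48\omega/\epsilon^2\rceil.
$$

By [3], there is an explicit list of $O(k^2n^2)$ matrices $\Gamma\in\{\pm1\}^{k\times n}$ such that the entries of a uniformly chosen member are unbiased and four-wise independent. Let $\mathcal P_\Gamma$ consist of the closed cells cut out by the hyperplanes

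$$
(\Gamma x)_j=l/k,\qquad 1\le j\le k,\quad l\in\mathbb Z,\quad |l|\le k^2.
$$

There are at most $(2k^2+2)^k$ cells. The construction depends only on $n$, $m$ and $\epsilon$.

**Theorem 7.** *Suppose that Assumption 1 holds and $\mathcal F\ne\varnothing$. Then $\mathcal D=\bigcap_\Gamma\mathcal D(\mathcal P_\Gamma)$ contains $\mathcal C(\mathcal F)$, and each point of $\mathcal D$ is within nuclear-norm distance $2\epsilon$ of $\mathcal C(\mathcal F_\epsilon)$. For fixed $m$ and $\epsilon$, the set $\mathcal D$ has an SDP representation with $O(n^2)$ blocks of order $n+1$.*

*Proof.* Only the distance bound needs proof. By duality, it suffices to show that $Q_0\bullet Z\ge v_\epsilon-2\epsilon$ for every $Z\in\mathcal D$ and every objective with $\|Q_0\|\le1$.

Fix the objective. Let $\Pi$ project onto the span of the negative eigenspaces of the matrices $A_\lambda$, $\lambda\in\mathcal L$. Its rank is at most $\omega$. For $Z\in\mathcal R(\mathbb R^n)$, write $\Sigma=X-xx^T$. We claim that

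$$
Q_0\bullet Z\ge v_\epsilon-\epsilon-(8/\epsilon)\,\Pi\bullet\Sigma. \tag{8}
$$

If $\Pi\bullet\Sigma>\epsilon/2$, the right side is at most $-2$, because $v_\epsilon\le v^*\le2$. Otherwise take $t=Q_0\bullet Z$. For $\lambda\in\mathcal L$, we have $A_\lambda\succeq-\|\lambda\|_1\Pi$, and hence

$$
q_\lambda(x)=\tilde Q_\lambda\bullet Z-A_\lambda\bullet\Sigma\le\|\lambda\|_1\epsilon/2.
$$

Lemma 6 gives $v_\epsilon<t+\epsilon$, which proves (8).

Let $Z\in\mathcal D$. For each $\Gamma$, write $Z$ as a convex combination $\sum_P\theta_PZ_P$ with $Z_P\in\mathcal R(P)$ and $P\in\mathcal P_\Gamma$. We have $\sum_P\theta_P\Sigma_P\preceq X$ and $\operatorname{tr}X\le1$. We distinguish two kinds of cells.

- The cells on which $\Gamma x$ is unbounded have total weight at most $\operatorname{tr}(\Gamma X\Gamma^T)/k^2$. On them we use $\Pi\bullet\Sigma_P\le1$.
- On every other cell, the products of linear constraints give $\operatorname{tr}(\Gamma\Sigma_P\Gamma^T)\le1/(4k)$.

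Put $E=I-\Gamma^T\Gamma/k$. Splitting $I=E+\Gamma^T\Gamma/k$ on the cells of the second kind, we obtain

$$
\sum_P\theta_P\,\Pi\bullet\Sigma_P\le2\operatorname{tr}(\Pi EXE)+\frac{\|\Pi\Gamma^T\|_F^2}{2k^3}+\frac{\operatorname{tr}(\Gamma X\Gamma^T)}{k^2}.
$$

Four-wise independence gives $\mathbb E(a^TEb)^2\le2\|a\|^2\|b\|^2/k$ for fixed vectors $a,b$. The average of the right side over $\Gamma$ is therefore at most

$$
\frac{4\omega}k+\frac\omega{2k^2}+\frac1k\le\frac{6\omega}k\le\frac{\epsilon^2}8.
$$

Choose a $\Gamma$ that does at least as well as the average, and sum (8) over its cells with the weights $\theta_P$. ∎

## 4 Branching and computational complexity

Theorem 4 is an existence result. This section constructs a partition by successive splits, with a larger exponent. A *branching tree* has root $\mathbb R^n$, and each internal node is split into two closed parts by a hyperplane.

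Let $\Lambda\subseteq\mathbb R^d_+$ be the cone generated by $\mathcal L$. By Carathéodory's theorem and subadditivity of the index,

$$
\operatorname{ind}A_\lambda\le d(2m+1)\le2d^2\quad\text{for all }\lambda\in\Lambda.
$$

The cone $\Lambda$ contains every $\lambda\ge0$ with $\lambda_1\ge\sum_{i\ne1}\lambda_i$, so it has nonempty interior. With $\Lambda^*$ its dual cone, put

$$
B(\lambda)=\log\operatorname{vol}\{y\in\Lambda^*\mid\lambda^Ty\le1\},\qquad\|u\|_\lambda^2=u^T\nabla^2B(\lambda)u.
$$

This is the universal barrier of $\Lambda$, and it is self-concordant with parameter $d$ [18]. We use the following standard consequences.

**Proposition 8** ([18, 19]). *Let $\lambda\in\operatorname{int}\Lambda$.*

*(a) $B(s\lambda)=B(\lambda)-d\log s$ for $s>0$. Both $\|\lambda\|_\lambda$ and the dual norm of $\nabla B(\lambda)$ equal $\sqrt d$.*

*(b) If $\|u\|_\lambda\le1$, then $\lambda+u\in\Lambda$. If $\|u\|_\lambda\le1/2$, then $\|w\|_\lambda\le2\|w\|_{\lambda+u}$ for all $w$, and*

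$$
B(\lambda+u)\le B(\lambda)+\nabla B(\lambda)^Tu+\|u\|_\lambda^2.
$$

*(c) $\nabla B(\lambda)^Tw\le-\|w\|_\lambda$ for all $w\in\Lambda$.*

We work over the real numbers. A *subproblem* is an eigenvalue decomposition or a convex quadratically constrained quadratic program, and subproblems are solved exactly.

**Theorem 9.** *Under Assumption 1, there is an algorithm that, given $t\in[-2,2]$, returns one of the following:*

*(i) a point $x\in\mathcal F_\epsilon$ with $g_0(x)<t+\epsilon$;*

*(ii) a branching tree with $v(P)>t$ at every leaf and depth at most*

$$
D=O\bigl(m^5\log(2m)\log(2m/\epsilon)\bigr).
$$

*It uses $2^{O(D)}$ subproblems, each with at most $n+d$ variables and $O(D)$ constraints, and $2^{O(D)}n^3$ further operations.*

*Proof.* Put $\rho=1/(4\sqrt d)$ and $\Theta=32d^2$. Each active node $P$ carries data $\lambda\in\operatorname{int}\Lambda$, $M\succeq0$ and $\bar x$ with three properties:

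- **(I1)** $\bar q_\lambda+1\in\mathcal K(P)$.
- **(I2)** $\bar q_{\lambda'}+2-\|x-\bar x\|_M^2\in\mathcal K(P)$ for some $\lambda'\ge0$.
- **(I3)** $\pm A_w\preceq\Theta M$ whenever $\|w-\lambda\|_\lambda\le1$.

*The root.* Take $\lambda^0=(\mathbf 1+2d\,e_1)/(8d)$, $M=I$ and $\bar x=0$. The bounds $\bar q_i\ge-\|x\|^2-4$ and $\bar q_1\ge\|x\|^2-2$ give (I1), and also (I2) with $\lambda'=e_1$.

If $\|w-\lambda^0\|_{\lambda^0}\le1$, then both $w$ and $2\lambda^0-w$ are nonnegative. Hence $\|w\|_1\le3/4$, and (I3) follows.

*Branching.* If $\|\lambda\|_1>2/\epsilon$, then (I1) and Lemma 1(b) give $v(P)>t$, and $P$ becomes a leaf.

Otherwise choose a basis $u_1,\dots,u_d$ that is orthonormal for $\|\cdot\|_\lambda$, and let

$$
V=\{\lambda\pm\rho u_j\mid j=1,\dots,d\}\subseteq\Lambda.
$$

For $w\in V$, property (I3) lets us write $A_w=M^{1/2}SM^{1/2}$ with $\|S\|\le\Theta$ and $\operatorname{ind}S=\operatorname{ind}A_w\le2d^2$. For each vector $a$ in an orthonormal basis of the negative eigenspace of $S$, define

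$$
\ell(x)=a^TM^{1/2}(x-\bar x).
$$

Then $\ell^2\le\|x-\bar x\|_M^2$. Adding $\Theta\sum\ell^2$, summed over these functions, to $\bar q_w$ makes it convex.

For each $w\in V$ and each of its functions $\ell$, split off the parts $\ell\ge2$ and $\ell\le-2$. On either part, $(\ell-2)(\ell+2)$ is a product of two nonnegative affine functions. Together with (I2), this shows that $\bar q_{\lambda'}-2$ belongs to the cone $\mathcal K$ of that part. These parts become leaves.

Bisect the remaining range $[-2,2]$ of each $\ell$ into $2^p$ equal intervals, where $64d^3\le2^p<128d^3$. The whole round adds $O(d^3\log d)$ to the depth. Empty cells become leaves.

Let $P'$ be a remaining cell, and let $[\ell_-,\ell_+]$ denote the interval of $\ell$ on $P'$. For $w\in V$, sum over the functions belonging to $w$ and put

$$
s_w=\Theta\sum_\ell(\ell-\ell_-)(\ell-\ell_+),\qquad c_w=\bar q_w+s_w.
$$

Both $s_w$ and $c_w$ are convex, and $-s_w\in\mathcal K(P')$. On $P'$ we have

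$$
0\ge s_w\ge-\Theta\cdot2d^2\cdot(2/2^p)^2\ge-\rho^2/d. \tag{9}
$$

*Processing a cell.* Put

$$
\sigma_w=1-\frac{\nabla B(\lambda)^T(w-\lambda)+2\rho^2}{d}.
$$

By Proposition 8(a), $\sigma_w\in[1/2,2]$. Minimize $\max_{w\in V}(c_w+\sigma_w)$ over $P'$. By the theorem of the alternative for convex functions [20, Theorem 21.1], one of two cases occurs.

*Case 1: some $x\in P'$ has $c_w(x)+\sigma_w<0$ for all $w\in V$.* By (I1), $\bar q_\lambda(x)\ge-1$. Combining this with (9) gives

$$
d\,\bar q_{w-\lambda}(x)<\nabla B(\lambda)^T(w-\lambda)+3\rho^2\quad\text{for all }w\in V.
$$

So the vector $y=d\,(\bar q_i(x))_i-\nabla B(\lambda)$ satisfies $|y^Tu_j|<3\rho$ for every $j$. Its dual norm is at most $3\rho\sqrt d=3/4$. By Proposition 8(c),

$$
d\,\bar q_\mu(x)=\nabla B(\lambda)^T\mu+y^T\mu\le-\tfrac14\|\mu\|_\lambda\le0\quad\text{for all }\mu\in\Lambda.
$$

Lemma 6 now produces outcome (i), and the algorithm stops.

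*Case 2: some convex combination $\sum_w\theta_w(c_w+\sigma_w)$ is nonnegative on $P'$.* Put

$$
\tilde\lambda=\sum_w\theta_ww,\qquad\sigma=\sum_w\theta_w\sigma_w,\qquad\lambda_{\rm new}=\tilde\lambda/\sigma.
$$

Lemma 1(a) and $-s_w\in\mathcal K(P')$ give (I1) for $\lambda_{\rm new}$ on $P'$. Since $\|\tilde\lambda-\lambda\|_\lambda\le\rho$, Proposition 8 gives

$$
B(\lambda_{\rm new})\le B(\lambda)+\nabla B(\lambda)^T(\tilde\lambda-\lambda)+\rho^2+d(\sigma-1)=B(\lambda)-\rho^2. \tag{10}
$$

To restore (I2), consider the convex function

$$
c=\frac1{2d}\sum_{w\in V}(c_w+s_w)=\bar q_\lambda+\frac1d\sum_{w\in V}s_w.
$$

By (I1) and (9), $c\ge-2$ on $P'$. Let $M_{\rm new}$ be its quadratic part and $\bar x_{\rm new}$ a minimizer on $P'$. Apply Lemma 1(a) to $c+2$, and add $-\frac1d\sum_ws_w$. This gives (I2) with $\lambda'=\lambda$.

To restore (I3), let $M_w$ be the quadratic part of $c_w+s_w$. Since $c_w$ and $s_w$ are convex, $M_w\succeq\pm A_w$. Hence

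$$
\pm A_{u_j}\preceq\frac{M_{\lambda+\rho u_j}+M_{\lambda-\rho u_j}}{2\rho}.
$$

Expanding any $\mu\in\mathbb R^d$ in the basis $(u_j)$ gives

$$
\pm A_\mu\preceq(d/\rho)\,\|\mu\|_\lambda\,M_{\rm new}.
$$

If $\|\mu-\lambda_{\rm new}\|_{\lambda_{\rm new}}\le1$, then Proposition 8(a) and (b) give

$$
\|\mu\|_\lambda\le2\|\mu\|_{\tilde\lambda}=(2/\sigma)\|\mu\|_{\lambda_{\rm new}}\le4(\sqrt d+1)\le8\sqrt d.
$$

As $8\sqrt d\cdot d/\rho=\Theta$, property (I3) holds. The cell $P'$ becomes an active node.

*Termination.* If $\|\lambda\|_1\le2/\epsilon$, then $(16d/\epsilon)\lambda^0-\lambda\in\Lambda$. Indeed, its entries are nonnegative, and the entry of index $1$ is at least the sum of the others. By Proposition 8(a) and (c),

$$
B(\lambda)\ge B(\lambda^0)-d\log(16d/\epsilon).
$$

By (10), each branch therefore has at most $1+16d^2\log(16d/\epsilon)$ rounds. This proves the depth bound.

*Cost.* Constructing $\mathcal L$ takes $(2m/\epsilon)^{O(m)}$ eigenvalue decompositions. A triangulation of $\Lambda^*$ into $(2m/\epsilon)^{O(m^2)}$ simplicial cones expresses $e^B$ as an explicit rational function. Its computation does not involve $n$ and fits within $2^{O(D)}$ operations. Each cell needs only $\mathrm{poly}(m)$ subproblems and $\mathrm{poly}(D)\,n^3$ operations, apart from evaluating $B$ and its derivatives. ∎

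Theorem 9 has two consequences. First, if $t\le v_\epsilon-\epsilon$, outcome (i) is impossible. So a tree of depth $O_m(\log(2/\epsilon))$ always gives the bound $v_\epsilon-\epsilon$. By Theorem 5, logarithmic depth is necessary when $m\ge3$.

Second, if $t\ge v^*$, outcome (ii) is impossible. When $\mathcal F\ne\varnothing$, running the algorithm on a grid of levels with spacing at most $\epsilon$ finds a point $x\in\mathcal F_\epsilon$ with $g_0(x)\le v^*+2\epsilon$. For fixed $m$, the number of subproblems is polynomial in $1/\epsilon$ and independent of $n$.

## 5 Conclusion

The partition method of [17] extends, with a prescribed error, to every quadratic program with a ball constraint. The number of pieces can be bounded in terms of the accuracy and the number of constraints alone. For $m\ge3$, its worst-case exponent in $1/\epsilon$ lies between $(m-1)/2$ and $m/2$.

The finite relaxations obtained here are approximate, and three quantitative questions remain. We have not closed the gap between the two exponents. The algorithm has a much larger exponent than Theorem 4, and we have not tested it numerically. Finally, the size in Theorem 7 is exponential in a power of $1/\epsilon$. We do not know whether the TTRS has a single relaxation, valid for all objectives, of size polynomial in both $n$ and $1/\epsilon$.
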